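\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}

\title{\LARGE \bf Intersection Control for Many Strategic Vehicles:\\ The Cost of Truthfulness Without Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study payment-free intersection control for $n$ vehicles (agents) with private earliest and desired passing times, a headway $h$, and a known common cost of deviating from the desired time. Agents minimize expected cost, and long delays may be assigned. For convex costs of subexponential growth, we give a strategy-proof mechanism that outputs a socially optimal schedule with probability at least $1-\epsilon$, at an expected social cost of at most $n+\epsilon$ times the optimum $\OPT$. For two agents with quadratic cost, the factor $2$ is best possible as the time grid is refined. Our main result determines the order of the loss for many agents with quadratic cost. If the earliest times precede the desired times by a sufficiently large constant times $nh$, a strategy-proof mechanism achieves expected social cost $O(n^{2/3})(\OPT+nh^2)$. If the desired times can range over an interval of length $2nh$ with a common earliest time, no strategy-proof mechanism improves on the order $n^{2/3}$.
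\end{abstract}

\section{INTRODUCTION}

Reservation based intersection control \cite{DS} lets connected vehicles request passing times from a manager, who serves them in First-Come-First-Serve (FCFS) order. Since the requests rest on private information, they can be manipulated. References \cite{Pay,Rey} obtain truthful reports by charging payments. In \cite{Src}, Sayin, Lin, Shiraishi, and Ba\c{s}ar have considered two agents and no payments. Their main theorem identifies the socially optimal equilibrium of the FCFS game. They propose playing this equilibrium on the agents' behalf as a strategy-proof mechanism, and they point to more than two agents as the next step. In \cite{HMO}, the authors have studied assignments of agents to slots on a line that minimize the total gap from their targets. Recently, in \cite{SK}, the authors have obtained approximate strategy-proofness in a nonatomic bottleneck with tolls, and have shown that their rule remains manipulable without the tolls. For matching in general metric spaces, random serial dictatorship is an $n$-approximation \cite{Car}, and every truthful ordinal mechanism loses a factor $2^{\Omega(\sqrt{\log n})}$ \cite{Cha}. These two bounds concern sums of distances and do not address strictly convex costs.

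In this paper, we ask how close a strategy-proof mechanism can come to the social optimum of \cite{Src}, for any number of agents. The question needs attention even for two agents, because the mechanism of \cite{Src} can be manipulated (Example 1). We therefore optimize over all randomized mechanisms rather than over FCFS equilibria. Unlike \cite{Src}, we let the manager know the cost function and assign long delays. We obtain three results.
\begin{itemize}
\item For arbitrary private earliest and desired times and convex costs of subexponential growth, a strategy-proof mechanism selects the social optimum with probability at least $1-\epsilon$ and has approximation ratio $n+\epsilon$. For two agents and quadratic cost, this ratio is optimal in the limit of fine time grids.
\item For quadratic cost and a wide enough range of desired times, every strategy-proof mechanism has ratio $\Omega(n^{2/3})$. This holds even if one squared headway per agent is added to the optimum.
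\item Against that same benchmark, we attain $O(n^{2/3})$ for quadratic cost, provided that every agent can advance by a large constant times $n$ headways.
\end{itemize}
The first mechanism adapts the known idea of burning Vickrey--Clarke--Groves (VCG) payments \cite{Cla,HR}. The last two results are the main contribution, and we know of no earlier bound of either kind for this problem.

Section II sets up the model. Section III gives the lower bounds, and Section IV the mechanisms. Section V lists what remains open, and the longer proofs are collected in the appendices.

\section{PROBLEM FORMULATION}

Times lie on the grid $\Theta=\Delta\mathbb Z$. A {\em schedule} is a vector $t\in\Theta^n$ with $|t_i-t_j|\ge h$ for $i\ne j$, where the headway $h$ is a positive multiple of $\Delta$. The FCFS protocol of \cite{Src} has $h=\delta t+\Delta$, where $\delta t$ is the crossing time.

Agent-$i$ has a private type $(e_i,d_i)$, the earliest and the desired passing time, with $e_i\le d_i$. Types and reports belong to a finite set $\mathcal T\subset\Theta^2$. The agent's cost is
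\[
C_i(t_i)=c(|t_i-d_i|)\quad\text{if }t_i\ge e_i,
\]
and is infinite otherwise. Here $c$ is strictly increasing and convex, with $c(0)=0$. We write $\OPT$ for the minimum of $\sum_iC_i(t_i)$ over schedules.

A mechanism maps the reports to a lottery over schedules. It is {\em strategy-proof} if, whatever the others report, a truthful report minimizes an agent's expected cost. Under truthful reports, $U_i$ denotes that expected cost, and $\SC=\sum_iU_i$ is the social cost. Our lotteries have finite support, so a sufficiently long finite horizon can replace $\Theta$.

\noindent{\bf Example 1.} Let $\Delta=1$, $\delta t=8$, $e_1=e_2=0$, and $(d_1,d_2)=(20,26)$. The mechanism of \cite[Table I]{Src} submits $(19,20)$ to the FCFS protocol, which allocates $(19,28)$. If agent-$2$ declares the desired time $24$, the mechanism submits $(18,19)$ and the allocation is $(18,27)$. The true deviation of agent-$2$ falls from $2$ to $1$, so \cite[Corollary 2]{Src} does not hold as stated. The revelation principle does not apply there, because each agent's equilibrium action depends on both types.

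\section{EFFICIENCY LIMITS IN A STRATEGIC ENVIRONMENT}

In this section $c(x)=x^2$. We say that $\mathcal T$ contains a {\em run} of a given length if, for one value of $e$, it contains $(e,d)$ for all $d$ in a grid interval of that length.

A hard distribution of desired times needs three properties. The other reports should say little about any one agent, the agents should be too concentrated to be served as they wish, and the optimum should still be cheap. Let $\beta_j=j-(n+1)/2$ for $1\le j\le n$, and let $d^\uparrow$ be the vector $d$ in sorted order.

\noindent{\bf Lemma 1.} {\em Let $h=1$ and $k=\lceil n^{1/3}\rceil$, and let $n$ exceed an absolute constant. There is a positive distribution $P$ on $\{-J\Delta,\dots,J\Delta\}^n$, with $J\Delta\le n/2$, such that

i) changing one coordinate by $\Delta$ changes $\log P$ by at most $\Delta/n$;

ii) $\E\|d\|^2\le\|\beta\|^2-kn^2/4$;

iii) $\E\|d^\uparrow-\beta\|^2=O(nk^2)$.}

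{\em Proof.} See Appendix A. \hfill$\square$

By ii), any mechanism must push the agents outward on average. By i), it can do so truthfully only at a large expected cost.

\noindent{\bf Proposition 1.} {\em There is an absolute constant $C$ such that, if $n\ge C$ and $\mathcal T$ contains a run of length $2nh$, then every strategy-proof mechanism has a profile with}
\[
\SC\ge C^{-1}n^{2/3}(\OPT+nh^2).
\]

{\em Proof.} See Appendix B. \hfill$\square$

For two agents we can also identify the constant.

\noindent{\bf Proposition 2.} {\em Let $n=2$, and let $\mathcal T$ contain a run of length $5h$. If a strategy-proof mechanism satisfies $\SC\le\rho\,\OPT$ at every profile, then $\rho\ge2-O(\sqrt{\Delta/h})$.}

{\em Proof.} See Appendix C. \hfill$\square$

\section{STRATEGY-PROOF INTERSECTION MECHANISMS}

We begin with arbitrary type sets. For two agents and quadratic cost, the following bound matches Proposition 2 as $\Delta/h\to0$.

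\noindent{\bf Theorem 1.} {\em Suppose that $c(x+\Delta)/c(x)\to1$ as $x\to\infty$, as holds for $c(x)=x^p$, $p\ge1$. For every $n$, $\mathcal T$, and $\epsilon>0$, there is a strategy-proof mechanism that outputs an optimal schedule with probability at least $1-\epsilon$ and satisfies $\SC\le(n+\epsilon)\OPT$.}

{\em Proof.} See Appendix D. \hfill$\square$

We now take $c(x)=x^2$ and build a mechanism that matches Proposition 1. We use units in which $h=1$. An agent cares only about the mean and the variance of a feasible passing time. Hence we prescribe these two moments, and realize them by the next lemma.

\noindent{\bf Lemma 2.} {\em Let $m\in\mathbb R^n$. Let $Z,v:\mathbb R\to[0,\infty)$ be bounded, with $v\ge3Z$, and suppose that
\[
\tfrac12y^2-Z(y)-\sum_i(y-m_i)_+\quad\text{and}\quad\tfrac12y^2-v(y)
\]
are convex. For any numbers $s_i\ge v(m_i)+2$, there is a finitely supported lottery over vectors of distinct integers with $\E t_i=m_i$, $\mathrm{Var}\,t_i=s_i$, and $t_i\ge m_i-n-2$.}

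{\em Proof.} See Appendix E. \hfill$\square$

Truthfulness ties an agent's mean shift $z_i=\E t_i-d_i$ to the slope of its cost, through $\partial U_i/\partial d_i=-2z_i$. This is the usual envelope condition \cite{Mye}. A common shift over a long congested period therefore tends to accumulate into a large cost. To prevent this, we cut time into cells and add to $U_i$ a term that vanishes at both ends of the agent's cell. The term depends on the sum of the reports in the cell, in such a way that its slopes at the actual reports have a nonzero average. It thus shifts the agents of the cell without accumulating from one cell to the next.

Let $A$ be a sufficiently large absolute integer constant, let $K\ge A^2$ be an integer, and put $L=A^5K^2$. Let $\mathcal D$ be the convex hull of the possible desired times. Draw $\omega$ uniformly from $(\Theta+\Delta/2)\cap[0,L)$. Take consecutive points $b_0<\dots<b_M$ of $\omega+L\mathbb Z$ that extend at least $n+2L$ beyond $\mathcal D$ on each side. Cell $j$ is $I_j=(b_{j-1},b_j)$, and we write $i\in j$ if $d_i\in I_j$. No report lies on a boundary. The following steps make sense for real positions inside the cells as well.

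{\em Step 1: congestion.} Put $G(y)=y-\#\{i:d_i\le y\}$. Let $(H_j)_{j=0}^M$ be the least squares nondecreasing fit to $(G(b_j))_{j=0}^M$, and set $H(b_j)=H_j$. On $I_j$, let $H$ minimize $\int_{I_j}|H-G|$ among nondecreasing functions with values in $[H_{j-1},H_j]$. A minimizer exists by Helly's selection theorem. We select it using only $H_{j-1}$, $H_j$, and $G|_{I_j}$. With $D=H-G$, define
\begin{align*}
f_j&=H_j-H_{j-1},\qquad \bar D_j=\frac1L\int_{I_j}D,\\
k_j&=|D(b_{j-1})|+|D(b_j)|+\frac1L\int_{I_j}|D|,\\
a_j&=A^2\min\{k_j,K\}+A^4,\qquad Q=\sum_j(k_j-K)_+.
\end{align*}
Here $f_j$ represents idle time, and $D(y)$ the net number of agents to be moved past time $y$.

{\em Step 2: forward sweep.} Set $V_0=X_0=A^{10}$ and
\begin{equation}\label{V}
\kappa_j=\sqrt{V_{j-1}}/A,\qquad V_j=V_{j-1}-\kappa_j+a_j.
\end{equation}
For $i\in j$, let $V_j^i$ be the value of $V_j$ when agent-$i$ is moved into cell $j+1$. Its position within that cell is immaterial.

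Let $S(x)=3x^2-2x^3$ and $w(x)=30x^2(1-x)^2$. Fix a smooth bounded function $\chi$ with bounded derivatives, $0\le\chi'\le1$, and $\chi(s)=s$ on $[-1,1]$. Put $\chi_j(s)=20\kappa_j\chi(s/(20\kappa_j))$. For $i\in j$, put $x_i=(d_i-b_{j-1})/L$, and let $\xi_j=\sum_{i\in j}(x_i-\frac12)$. For $j=1,\dots,M$ and $i\in j$, define in turn
\begin{align}
\sigma_j&=\kappa_j(3+X_{j-1}/V_{j-1}),\nonumber\\
u_i^+&=3V_{j-1}+3(V_j^i-V_{j-1})S(x_i)\nonumber\\
&\quad+\sigma_jw(x_i)\chi_j(\xi_j),\label{u}\\
z_i^+&=-3(V_j^i-V_{j-1})S'(x_i)\nonumber\\
&\quad-\sigma_j\big[w'(x_i)\chi_j(\xi_j)+w(x_i)\chi_j'(\xi_j)\big],\label{z}\\
r_j&=\frac1L\sum_{i\in j}z_i^+-\frac{\bar D_j}2+3(a_j-\kappa_j)+\sigma_j,\label{r}\\
X_j&=(1-\kappa_j/V_{j-1})X_{j-1}+a_j+r_j',\label{X}
\end{align}
where $r_j'$ is $r_j$ clipped to $[-a_j/A,a_j/A]$. The state $X$ feeds the errors made in earlier cells back into the shift $\sigma_j$.

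{\em Step 3: backward sweep.} Repeat Step 2 with time reversed, starting at $b_M$. This leaves $k_j$, $f_j$, and $a_j$ unchanged, and replaces $x_i$ by $1-x_i$ and $\bar D_j$ by $-\bar D_j$. Write $V_j^-,X_j^-$ for the states at $b_j$, $\kappa_j^-$ for the rate in cell $j$, $u_i^-$ for the value of \eqref{u}, and $z_i^-$ for the negative of \eqref{z}.

{\em Step 4: moments.} Put $z_i=z_i^++z_i^-$ and
\begin{equation}\label{U}
U_i=2L(u_i^++u_i^-)+6AL\max_yQ(y,d_{-i}),
\end{equation}
where $y$ ranges over the possible desired times.

The next three lemmas give the truthfulness, the feasibility, and the cost of this prescription.

\noindent{\bf Lemma 3.} {\em For fixed $\omega$ and $d_{-i}$, \eqref{U} extends to a $C^1$, piecewise smooth function of $d_i\in\mathcal D$, with $U_i'=-2z_i$ and $U_i''\le2$.}

{\em Proof.} See Appendix F. \hfill$\square$

\noindent{\bf Lemma 4.} {\em For every $\omega$ and every profile of reports, there is a finitely supported lottery over schedules with $\E(t_i-d_i)=z_i$, $\E(t_i-d_i)^2=U_i$, and $t_i\ge d_i-n-2L$.}

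{\em Proof.} See Appendix G. \hfill$\square$

\noindent{\bf Lemma 5.} {\em At every profile,}
\[
\E_\omega\sum_iU_i=O(K^2+n/K)\,(\OPT+n).
\]

{\em Proof.} See Appendix H. \hfill$\square$

\noindent{\bf Theorem 2.} {\em Let $c(x)=x^2$. There is an absolute constant $C$ with the following property. If $d-e\ge Cnh$ for every $(e,d)\in\mathcal T$, then some strategy-proof mechanism satisfies
\[
\SC\le Cn^{2/3}(\OPT+nh^2)
\]
at every profile. If also $n\ge C$ and $\mathcal T$ contains a run of length $2nh$, then
\[
C^{-1}n^{2/3}\le\inf\ \max_{\mathcal T^n}\frac{\SC}{\OPT+nh^2}\le Cn^{2/3},
\]
where the infimum is over all strategy-proof mechanisms.}

{\em Proof.} Take $K=A^2\lceil n^{1/3}\rceil$. Draw $\omega$ and use the lottery of Lemma 4, ignoring the reported earliest times. Since $n+2L\le Cn$, a truthful agent can always meet its allocated time. Fix $\omega$ and the other reports. An agent who desires $d$ and reports $y$ has expected cost at least
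\[
\E(t_i-d)^2=U_i(y)+U_i'(y)(d-y)+(d-y)^2.
\]
By Lemma 3 this is at least $U_i(d)$, so the mechanism is strategy-proof. Lemma 5 gives the upper bound, and Proposition 1 the lower bound. \hfill$\square$

\noindent{\bf Remark 1.} {\em The payoff $h^2+x^2$ is admissible in \cite{Src} and induces the same preferences as $x^2$. For this payoff, under the assumptions of Theorem 2, the optimal multiplicative approximation ratio is of order $n^{2/3}$.}

Under bounded congestion, the guarantee for each agent does not depend on $n$.

\noindent{\bf Corollary 1.} {\em Let $c(x)=x^2$, let $k\ge1$ be an integer, and let $d-e\ge(n+Ck^2)h$ for all types, where $C$ is a large absolute constant. Some strategy-proof mechanism gives every agent expected cost $O(k^4h^2)$ at each profile that admits a schedule with all deviations at most $kh$.}

{\em Proof.} At such a profile $k_j=O(k)$ for all $j$, whatever $K$ is; see the end of Appendix H. Take $K$ to be a large constant multiple of $k$. Moving one agent changes each $k_j$ by at most $8$ (Appendix F), so the last term of \eqref{U} vanishes. The first term is $O(LK^2)=O(k^4)$ by \eqref{range} and \eqref{size}. Strategy-proofness follows as in Theorem 2. \hfill$\square$

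\section{CONCLUSION}

We have given payment-free strategy-proof intersection mechanisms for any number of agents. For quadratic cost, the optimal ratio for two agents tends to $2$ on fine grids. For many agents who can advance sufficiently, the optimal ratio against $\OPT+nh^2$ has order $n^{2/3}$. If the earliest times are unrestricted, or if the term $nh^2$ is removed, our results place the worst-case ratio between $\Omega(n^{2/3})$ and $n$, and we have not closed that gap. It also remains open what can be achieved when the cost function is unknown to the manager.

\appendices
\section{}

\subsection{Proof of Lemma 1}

Let $B$ be a constant chosen below. Let $\ell=(2J+1)\Delta$ be within $2$ of $n-Bk$, so that $\alpha=\ell/n\in[\frac12,1]$ for large $n$. Until $B$ is chosen, implied constants do not depend on it.

Consider the $n$-periodic real sequences $(u_j)$ for which $x_j=\alpha j+u_j$ is nondecreasing. They form a convex subset of $\mathbb R^n$. Give it the probability density proportional to $\exp(-\|u\|_1/n)$, with the norm taken over one period.

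{\em Moments.} Use as coordinates $u_0$ and the $n$ gaps $x_j-x_{j-1}$, which sum to $\ell$. Normalize Lebesgue measure to be $du_0$ times the uniform probability on the gaps. Under the latter, $x_j-x_0$ for $0<j<n$ are the order statistics of $n-1$ independent uniform points in $[0,\ell]$.

We first derive a standard small deviation estimate for these points. Split $[0,\ell]$ into $k$ equal parts, each with mean count $\lambda=(n-1)/k\in[k^2/2,k^2]$. At least $k^{k-1}$ count vectors have their $j$th partial sum within $k$ of $j\lambda$ for every $j$. Their entries are within $2k$ of $\lambda$. The multinomial probability of each is at least the product of the corresponding Poisson$(\lambda)$ probabilities, hence at least $k^{-k}e^{-O(k)}$ by Stirling's formula.

Given the counts, the parts are independent. The empirical distribution function of $N$ uniform points deviates from the true one by more than $N^{-1/2}$ with probability at most $2e^{-2}<\frac12$ \cite{Mas}. Therefore $\max_j|u_j-u_0|=O(k)$ with probability at least $e^{-O(k)}$. Restricting to $|u_0|\le1$ gives
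\[
\int e^{-\|u\|_1/n}\ge e^{-O(k)}.
\]
The set $\{\|u\|_1\le sn\}$ has measure at most $2s$, because the average of $u$ must lie in $[-s,s]$. Thus $\int e^{-\|u\|_1/(2n)}\le4$. Under our density, it follows that $\E e^{\|u\|_1/(2n)}\le e^{O(k)}$. Jensen's inequality and cyclic symmetry give $\E|u_j|=O(k)$.

Marginals of a log-concave density are log-concave, and a log-concave variable $u$ satisfies $\E u^2=O((\E|u|)^2)$ \cite{LV}. Hence $\E u_j^2=O(k^2)$.

{\em The profile.} Let $m=\max\{j:x_j<0\}$. The points in $[0,\ell)$ are $y_j=x_{m+j}$, $1\le j\le n$. For $j\ge1$, the event $m\ge j$ implies $u_j<-\alpha j$, and $m<-j$ implies $u_{-j}\ge\alpha j$. So $\E m^2=O(k^2)$. Subtract $\ell/2$ from these points, round them to the nearest grid point, and label them uniformly at random. Let $P$ be the law of the resulting vector $d$. Since $y_j-\ell/2-\alpha\beta_j=\alpha(m+\frac12)+u_{m+j}$,
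\begin{equation}\label{near}
\E\|d^\uparrow-\alpha\beta\|^2=O(nk^2).
\end{equation}

For each value of $m$, the map $u\mapsto y$ is a volume-preserving bijection onto the sorted vectors in $[0,\ell)^n$. So $y$ has density proportional to
\[
\sum_{m\in\mathbb Z}\exp\Big(-\frac1n\sum_{j=1}^n|y_j-\alpha(m+j)|\Big).
\]
Moving one point by $\Delta$ moves the sorted vector by $\Delta$ in the $1$-norm. Integration over the rounding cubes gives i).

We have $\|\beta\|^2=(n^3-n)/12\ge n^3/16$, and so $(1-\alpha)\|\beta\|\ge(Bk-2)\sqrt n/4$. For a large constant $B$, \eqref{near} and the triangle inequality give $(\E\|d\|^2)^{1/2}\le\|\beta\|-k\sqrt n$, which implies ii). Finally, iii) follows from \eqref{near} and $(1-\alpha)\|\beta\|=O(k\sqrt n)$.

\subsection{Proof of Proposition 1}

Scale and translate so that $h=1$ and the run is $[-n,n]$. We may assume that all truthful costs are finite. Draw $d$ from $P$. The times $\lceil\beta_j\rceil$ form a feasible schedule, so iii) gives $\E(\OPT+n)=O(nk^2)$.

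Fix $i$ and $d_{-i}$. Let $P_j$, $U^{(j)}$, and $z^{(j)}$ be the probability, the cost $U_i$, and the mean shift $z_i=\E t_i-d_i$ at $d_i=j\Delta$. The type $(j+1)\Delta$ does not gain by reporting $j\Delta$, so
\[
U^{(j+1)}\le U^{(j)}-2\Delta z^{(j)}+\Delta^2.
\]
Multiply by $jP_j$ and sum by parts:
\begin{align*}
\sum_{j=1}^JP_j(2j\Delta z^{(j)}-j\Delta^2)
&\le\sum_{j=1}^JU^{(j)}\big(jP_j-(j-1)P_{j-1}\big)\\
&\le\frac32\sum_{j=1}^JP_jU^{(j)}.
\end{align*}
The last step uses $P_{j-1}\ge(1-\Delta/n)P_j$ and $J\Delta\le n/2$. Negative $j$ are symmetric. Summing over $d_{-i}$ gives $\E[2d_iz_i]\le\frac32\E U_i+n/2$.

Every schedule satisfies $n\|t\|^2\ge\sum_{i<j}(t_i-t_j)^2\ge n\|\beta\|^2$. Therefore
\begin{align*}
\|\beta\|^2&\le\E\|d\|^2+\sum_i\E[2d_iz_i+U_i]\\
&\le\|\beta\|^2-kn^2/4+\tfrac52\E\,\SC+n^2/2.
\end{align*}
Thus $\E\,\SC\ge(k-2)n^2/10$. Some profile then has $\SC/(\OPT+n)=\Omega(n/k)=\Omega(n^{2/3})$.

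\subsection{Proof of Proposition 2}

Use units with $\Delta=1$, and let the run be $[-2h,3h]$. We may assume that $h$ is large and $\rho\le2$. Put $J=2\lceil\sqrt h\rceil$. For $0\le g\le J$, consider the $2h+g+1$ profiles $(a,h-b)$ with $a,b\ge-h$ and $a+b=g$. Each has $\OPT\le\lceil g^2/2\rceil$. Let $T_g$ be the sum of their social costs.

At such a profile with $g\ge1$, put $y=(d_1-t_1)+(t_2-d_2)$. Every schedule has $y\ge g$ or $y\le-h$, and in both cases $y\ge g-2y^2/h$. Since $\E y^2\le2\SC\le4g^2$, we obtain $\E y\ge g-8g^2/h$.

The types $d_1-1$ and $d_2+1$ do not gain by reporting $d_1$ and $d_2$. Adding these two conditions gives
\[
\SC\ge U_1(d_1-1,d_2)+U_2(d_1,d_2+1)+2\E y-2.
\]
Summing over the profiles, we get
\[
T_g\ge T_{g-1}+(2h+g+1)(2g-2-16g^2/h).
\]
Hence $T_J\ge2hJ^2(1-O(h^{-1/2}))$. On the other hand, $T_J\le\rho(2h+J+1)J^2/2$, and the claim follows.

\subsection{Proof of Theorem 1}

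We replace VCG payments by rare delays. As in \cite{Fia}, we mix in a mechanism with strict incentives to absorb a small distortion.

Hats denote reported data. Let $t^*$ be optimal for the reports, and let
\[
p_i=\sum_{j\ne i}\hat C_j(t_j^*)-\widehat{\OPT}_{-i}\ge0,
\]
where $\widehat{\OPT}_{-i}$ is the optimum without agent-$i$. A truthful report minimizes $C_i(t_i^*)+p_i$, since $t^*$ then minimizes this expression over schedules. At truthful profiles its value is at most $\OPT$.

In random serial dictatorship (RSD), the agents are taken in uniformly random order. Each receives its best reported time that is compatible with the earlier choices, with ties broken toward the later time. Let $R_i$ and $\hat R_i$ be the true and the reported expected cost of agent-$i$ under RSD. Truth is optimal for every order. A report with $\hat d_i\ne d_i$ loses at least $c(\Delta)$ when agent-$i$ is first, so it raises $R_i$ by at least $c(\Delta)/n$.

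With probability $1-\eta$, output $t^*$. Otherwise run RSD, and independently postpone each agent-$i$ to the time $F_i=F+ih$ with probability
\[
q_i=\frac{(1-\eta)p_i}{\eta\,(c(F_i-\hat d_i)-\hat R_i)}.
\]
There are finitely many profiles. For a large $F\in\Theta$, the output is therefore a schedule, and $q_i\in[0,1)$. A report with $R_i=\infty$ has infinite cost. Any other report has cost
\[
(1-\eta)\Big[C_i(t_i^*)+p_i\frac{c(F_i-d_i)-R_i}{c(F_i-\hat d_i)-\hat R_i}\Big]+\eta R_i.
\]
If $\hat d_i=d_i$, then $\hat R_i=R_i$ and the fraction equals $1$, so the report is no better than the truth. If $\hat d_i\ne d_i$, the fraction tends to $1$ uniformly as $F\to\infty$, while the last term increases by at least $\eta c(\Delta)/n$. So the mechanism is strategy-proof for large $F$.

At truthful profiles, $\SC\le n\,\OPT+\eta\sum_iR_i$. The sum vanishes when $\OPT=0$. Since there are finitely many profiles, a sufficiently small $\eta\le\epsilon$, chosen before $F$, completes the proof.

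\subsection{Proof of Lemma 2}

We use the odometer of the divisible sandpile \cite{LP} and a randomly stopped walk in the spirit of \cite{CHO}.

Let $\mu_i$ be the distribution on $\{\lfloor m_i\rfloor,\lceil m_i\rceil\}$ with mean $m_i$, and let $\mu=\sum_i\mu_i$. Write $\nabla^2Z(y)=Z(y+1)-2Z(y)+Z(y-1)$. On the integers $\mu_i=\nabla^2(\cdot-m_i)_+$, so the first convexity assumption gives
\begin{equation}\label{cap}
\mu+\nabla^2Z\le1.
\end{equation}
Replace $Z$ by the pointwise infimum of all nonnegative solutions of \eqref{cap} on $\mathbb Z$. This is again a bounded solution with $3Z\le v$. Equality holds in \eqref{cap} wherever $Z>0$, since otherwise that value could be lowered. By boundedness, $Z$ is not positive on a half-line. Summing the equality over a maximal interval where $Z>0$ shows that the interval has at most $n$ points.

Start a walk from $\mu_i$. At $y$, it stops with probability $1/(1+2Z(y))$, and otherwise moves to a uniformly random neighbor. It stays within distance $n$ of its start and stops almost surely. Its final law $\pi_i$ has mean $m_i$.

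Let $q_r(y)$ be the sum over the agents of the probabilities of stopping at $y$ within $r$ moves, with $q_{-1}=0$. Then
\[
(1+2Z(y))q_{r+1}(y)=\mu(y)+\sum_{\pm}Z(y\pm1)q_r(y\pm1).
\]
Induction and \eqref{cap} give $q_r\le1$, so $\sum_i\pi_i\le1$.

Next, $\nabla^2v\le1$ gives $v\ge Z(2+\nabla^2v)$, that is,
\[
v(y)\ge\frac{2Z(y)}{1+2Z(y)}\Big(1+\frac{v(y-1)+v(y+1)}2\Big).
\]
By iteration, the expected number of moves from $y$ is at most $v(y)$. The second convexity assumption also gives $\E_{\mu_i}v\le v(m_i)+\frac18$. Hence $\mathrm{Var}\,\pi_i\le v(m_i)+\frac38$.

It remains to raise the variance to $s_i$. Mix $\pi_i$, with weight $\lambda=n^{-2}$, with the convolution of $\mu_i$ and the uniform law on $\{-n,\dots,n\}$. The mean is unchanged, the variance grows by at most $1$, and every integer now has total load at most $1-\lambda/2$. For each $i$, take mass $\gamma_i$ from an atom $y$, and split it between $y-1$ and $y+R$, preserving its mean. This adds $\gamma_iR$ to the variance. For a large integer $R$, we reach $s_i$ with $\gamma_i$ smaller than both the atom and $\lambda/(2n)$.

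All loads remain at most $1$, and the supports are as claimed. By the Birkhoff--von Neumann theorem, these laws are the marginals of a lottery over assignments to distinct integers.

\subsection{Proof of Lemma 3}

In this appendix and the next, implied constants are independent of $A$.

{\em Bounds on the states.} The map $V\mapsto V-\sqrt V/A$ is increasing and $1$-Lipschitz on $[1,\infty)$. Since $A^4\le a_j\le2A^2K$, induction gives
\begin{equation}\label{range}
A^{10}\le V_j\le4A^6K^2,\qquad a_j+\kappa_j^2=O(L/A).
\end{equation}
Also $X_j-V_j=(1-\kappa_j/V_{j-1})(X_{j-1}-V_{j-1})+r_j'$. A second induction gives
\begin{equation}\label{track}
|X_j-V_j|\le V_j/A,\qquad0<\sigma_j\le5\kappa_j.
\end{equation}

{\em Sensitivity.} The least squares nondecreasing fit preserves the coordinatewise order, commutes with adding a constant, and preserves the sum. Its first entry is the smallest prefix average, and its last entry is the largest suffix average \cite{RWD}.

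Let $\delta$ denote the change caused by moving one agent. Clipping a minimizer in Step 1 to the new range shows that
\begin{align*}
|\delta k_j|\le{}&2|\delta H_{j-1}|+2|\delta H_j|\\
&+|\delta G(b_{j-1})|+|\delta G(b_j)|+\frac1L\int_{I_j}|\delta G|.
\end{align*}
For any move, $|\delta G|\le1$ and $|\delta H_j|\le1$, so $|\delta k_j|\le8$. A move to an adjacent cell changes just one $G(b_j)$, by one. Then $\sum_j|\delta H_j|=1$ and $\sum_j|\delta k_j|\le8$. By \eqref{V},
\begin{equation}\label{sens}
|V_j^i-V_j|\le8A^2.
\end{equation}

{\em Regularity.} The $H_j$ depend only on the numbers of agents in the cells. By induction on $j$, the quantities $V_j$, $V_j^i$ for $i\in j$, and $X_j$ depend only on which agents are in which cells and on the positions within cells $1,\dots,j$. Moreover, $V_j^i$ does not depend on $d_i$.

Thus, when $d_i$ varies within $I_j$, only $x_i$ and $\xi_j$ vary in \eqref{u}, and $\partial u_i^+/\partial x_i=-z_i^+$. As $d_i$ approaches $b_j$ from either side, $u_i^+$ tends to $3V_j^i$ and its derivative tends to zero. The backward sweep is symmetric, and the last term of \eqref{U} does not depend on $d_i$. So $U_i$ is $C^1$, with $U_i'=-2z_i$.

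{\em Size.} Put $W_j=V_j+V_j^-$ and $\bar\kappa_j=\max\{\kappa_j,\kappa_j^-\}\ge A^4$. The terms $a_j$ cancel between the two sweeps, so $W_j-W_{j-1}=\kappa_j^--\kappa_j$. Also $\bar\kappa_j^2\le\max\{W_{j-1},W_j\}/A^2$. With \eqref{range}, this gives
\begin{equation}\label{slow}
|W_j-W_{j-1}|\le\bar\kappa_j^2=O(\min\{W_j/A^2,L/A\}).
\end{equation}
Use \eqref{sens}, the identity $S(1-x)=1-S(x)$, and $\sigma_j\chi_j=O(\kappa_j^2)$. For $i\in j$, they show that $u_i^++u_i^--3W_j$ and the first two $x_i$-derivatives of $u_i^++u_i^-$ are $O(\bar\kappa_j^2)$. In particular,
\begin{equation}\label{size}
\begin{gathered}
u_i^++u_i^-=(3+O(A^{-2}))W_j,\\
|z_i|=O(\min\{W_j/A^2,L/A\}).
\end{gathered}
\end{equation}
Finally, $U_i''=O(\bar\kappa_j^2/L)=O(1/A)$, which is at most $2$ for large $A$.

\subsection{Proof of Lemma 4}

We construct the functions required by Lemma 2 for $m_i=d_i+z_i$. Because of the empty margins, $G(b_0)$ and $G(b_M)$ are the smallest and the largest of the $G(b_j)$. So $D(b_0)=D(b_M)=0$. Extend $H$ by $H=G$ outside $[b_0,b_M]$; it remains nondecreasing. Let $\eta_j$ be the Stieltjes measure of $H$ clipped to $[H_{j-1},H_j]$. It has mass $f_j$ and is supported on the closure of $I_j$, and $\sum_j\eta_j\le dH$.

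{\em The error in one cell.} Put $g_j=k_j+f_j$. The counting measure of the reports is $dy-dH+dD$. Integration by parts gives, for $\phi\in C^1[0,1]$,
\begin{equation}\label{quad}
\Big|\sum_{i\in j}\phi(x_i)-L\int_0^1\phi\Big|\le g_j\max\{\|\phi\|_\infty,\|\phi'\|_\infty\}.
\end{equation}
In particular, $|\xi_j|\le g_j$. The number of agents in cell $j$ is
\begin{equation}\label{count}
N_j=L-f_j+D(b_j)-D(b_{j-1})\le L+k_j.
\end{equation}
By \eqref{sens}, $z_i^+=-\phi(x_i)+O(A^2)$, where
\[
\phi=3(a_j-\kappa_j)S'+\sigma_j\chi_j(\xi_j)w'+\sigma_j\chi_j'(\xi_j)w.
\]
This function has integral $3(a_j-\kappa_j)+\sigma_j\chi_j'(\xi_j)$. Both $\phi$ and $\phi'$ are $O(L/A)$ by \eqref{range}. Thus \eqref{r}, \eqref{quad}, and \eqref{count} give
\[
r_j=\sigma_j(1-\chi_j'(\xi_j))-\bar D_j/2+O(g_j/A+A^2).
\]
The first term vanishes unless $g_j>20\kappa_j$, so it is at most $g_j/4$. For large $A$, we get $|r_j|\le f_j/2+k_j+A^3$. Since $a_j/A\ge\min\{k_j,K\}+A^3$,
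\[
|r_j-r_j'|\le f_j/2+(k_j-K)_+.
\]

{\em Balance.} Equations \eqref{r} and \eqref{X} rearrange to
\[
\frac1L\sum_{i\in j}z_i^+-\frac{\bar D_j}2=X_j-X_{j-1}-4a_j+r_j-r_j'.
\]
Subtract the same identity for the backward sweep. With $Y_j=X_j+X_j^-$, we obtain
\begin{equation}\label{bal}
\frac1L\sum_{i\in j}z_i-\bar D_j=Y_j-Y_{j-1}+\rho_j,
\end{equation}
where $|\rho_j|\le f_j+2(k_j-K)_+$.

By \eqref{track}, $|Y_j-W_j|\le W_j/A$. Since $W_j\ge a_j$, we have $k_j\le W_j/A^2+Q$. These facts, together with \eqref{slow}, \eqref{size}, \eqref{count}, and \eqref{bal}, yield
\begin{equation}\label{loc}
k_j+\frac1L\sum_{i\in j}|z_i|+|\rho_j|=O(W_j/A+Q).
\end{equation}

{\em The function $Z$.} We absorb most of $\rho_j$ by moving idle time. Let $\rho_j'$ be $\rho_j$ clipped to $[-f_j,f_j]$, so that $\sum_j|\rho_j-\rho_j'|\le2Q$. Put $\tau_j=-L\rho_j'/f_j$, or $\tau_j=0$ if $f_j=0$. All $|\tau_j|$ and $|z_i|$ are at most $L$. With $\psi(y;p,z)=(y-p)_+-(y-p-z)_+$, define
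\begin{align*}
Z(y)={}&L(Y_0+AQ)-\int_{-\infty}^yD+\sum_i\psi(y;d_i,z_i)\\
&+\sum_j\int\psi(y;p,\tau_j)\,d\eta_j(p).
\end{align*}
The distributional second derivative of $\frac12y^2-Z-\sum_i(y-m_i)_+$ is $dH-\sum_j\eta_j$ plus the translates of the $\eta_j$ by $\tau_j$. It is nonnegative, which is the first convexity condition.

Continue the cells over the whole line, with $W_j$ and $Y_j$ constant beyond either end. Let $y$ lie in the closure of $I_j$. Each cell $l\le j-2$ contributes $L(Y_l-Y_{l-1}+\rho_l-\rho_l')$ to $Z(y)$, by \eqref{bal}. Cells $l\ge j+2$ contribute nothing. Since $|\psi(y;p,z)|\le|z|$, the other three cells are controlled by \eqref{loc} and \eqref{slow}. Hence
\[
Z(y)/L=W_j+AQ+O(W_j/A+Q).
\]
For large $A$, this gives $0\le Z(y)\le L(1.1W_j+2AQ)$.

{\em The function $v$.} For $x\in[0,1]$, set
\[
v(b_{j-1}+Lx)=4L\big[W_{j-1}+(W_j-W_{j-1})S(x)\big]+6ALQ.
\]
This function is bounded and $C^1$. By \eqref{slow}, $v\ge3Z$ and $v''\le1$. For $i\in j$, \eqref{U}, \eqref{slow}, and \eqref{size} give
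\begin{align*}
U_i-z_i^2&\ge(6-O(1/A))LW_j+6ALQ,\\
v(m_i)&\le(4+O(1/A))LW_j+6ALQ.
\end{align*}
So Lemma 2 applies with $s_i=U_i-z_i^2$, and $t_i\ge m_i-n-2\ge d_i-n-2L$.

\subsection{Proof of Lemma 5}

Now $A$ is fixed, and implied constants may depend on it.

{\em Cost in terms of congestion.} Put $p_j=\sqrt{V_{j-1}}/A-A^4\ge0$ and $q_j=a_j-A^4\in[0,A^2k_j]$. Then $V_j-V_{j-1}=q_j-p_j$, and $p_{j+1}=p_j+\lambda_j(q_j-p_j)$ for some $\lambda_j\in[0,\frac12]$. Since the integrand below is increasing,
\begin{align*}
0&\le\int_{V_0}^{V_M}\Big(\frac{\sqrt V}A-A^4\Big)dV\le\sum_{j=1}^Mp_{j+1}(q_j-p_j)\\
&\le\frac12\sum_{j=1}^M(q_j^2-p_j^2).
\end{align*}
Thus $\sum_{j\le M}p_j^2=O(\sum_jk_j^2)$, and likewise for the backward sweep.

We have $V_j=O(1+p_{j+1}^2)$ and $p_j=O(K)$, and the end cells are empty. By \eqref{count}, $N_jp_{j+1}^2=O(L(k_j^2+p_{j+1}^2))$. The same reasoning applies to $V_j^-$, so $\sum_jN_jW_j=O(n+L\sum_jk_j^2)$. Moreover, by Appendix F,
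\[
\max_yQ(y,d_{-i})\le\sum_j(k_j+8-K)_+\le\frac1K\sum_jk_j^2.
\]
From \eqref{U} and \eqref{size} we conclude that
\begin{equation}\label{cost}
\sum_iU_i=O\Big(Ln+\Big(L+\frac nK\Big)L\sum_jk_j^2\Big).
\end{equation}

{\em Congestion in terms of the optimum.} Take an optimal schedule $t$, and let $\Omega=\bigcup_i[t_i,t_i+1)$. The function $H^0(y)=y-|\Omega\cap(-\infty,y]|$ is nondecreasing. Put $D^0=H^0-G$ and $R_i=|t_i-d_i|+1$. Then
\begin{equation}\label{cover}
|D^0|\le\sum_i\mathbf 1_{[t_i-R_i,\,t_i+R_i]}.
\end{equation}
The $t_i$ are at least $1$ apart. So the $i$th interval meets at most $4R_i+1$ intervals that are no longer than itself. Expanding the square gives $\int(D^0)^2\le20\sum_iR_i^2=O(\OPT+n)$.

The least squares property gives $\sum_jD(b_j)^2\le\sum_jD^0(b_j)^2$. In Step 1, $H^0$ clipped to $[H_{j-1},H_j]$ is a competitor on $I_j$. Hence
\begin{equation}\label{kb}
k_j\le\sum_{l=j-1}^j\big(2|D(b_l)|+|D^0(b_l)|\big)+\frac1L\int_{I_j}|D^0|.
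\end{equation}
Therefore $L\sum_jk_j^2=O(L\sum_jD^0(b_j)^2+\int(D^0)^2)$.

The function $D^0$ is affine between consecutive grid points, and each $b_j$ is a midpoint of two such points. By convexity, $\E_\omega L\sum_jD^0(b_j)^2\le\int(D^0)^2$. So $\E_\omega L\sum_jk_j^2=O(\OPT+n)$, and \eqref{cost} proves the lemma.

For Corollary 1, take instead a schedule $t$ with all deviations at most $k$. Then \eqref{cover} gives $|D^0|\le2k+3$. The nondecreasing fit is nonexpansive in the maximum norm and fixes $(H^0(b_j))$, so $|D(b_j)|\le4k+6$. Now \eqref{kb} gives $k_j=O(k)$.

\end{document}
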